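# ESTIMATING NONPARAMETRIC REGRESSION EFFECTS BY PARTIAL $L_q$ NORM: MINIMAX RATES AND THE CURSE OF FRACTIONALITY

Claude

*Autonomous unpublished manuscript*

We study the partial $L_q$ location of a conditional mean function of $d\ge2$ covariates, the quantity through which Linton (2001) estimates additive components. We assume Hölder smoothness $r>1$, a regular level set, a smooth weight, and a sufficiently smooth design density, but not additivity. For $r\ge(d+2)/4$ we construct an asymptotically normal estimator and prove that its rate is minimax. The one-dimensional rate is then attainable exactly when $q$ exceeds $(3r+1)/(2r+1)$, a number smaller than $3/2$. Below this threshold the rate is $n^{-(r+q-1)/(2r+2)}$. A modified estimator has the one-dimensional rate for every $q\ge1$ when the model is additive, and it loses only an arbitrarily slowly growing factor otherwise. For $1\le q<2$ we also find the minimax exponent for all $r>1$ and $d\ge2$.

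## 1. INTRODUCTION

A regression function of many covariates is hard to estimate and hard to display. A common response is to hold one covariate fixed and summarize the function over the others. Taking the mean gives the marginal integration method of Tjøstheim and Auestad (1994), Newey (1994), and Linton and Nielsen (1995). In an additive model this summary equals one of the components up to a constant, and it can be estimated at the one-dimensional rate of Stone (1985). It remains meaningful when additivity fails.

Linton (2001) proposed replacing the mean by an $L_q$ location, which for $q<2$ is less affected by extreme values. Write the regression function as $m(w,z)$, with $w\in\mathbb R$ and $z\in\mathbb R^{d-1}$. Let $p$ be a chosen density, and place the point of interest at $w=0$. The target is

$$\tau(m)=\arg\min_t\int|m(0,z)-t|^q\,p(z)\,dz.\tag{1}$$

His Theorem 2 concerns the estimator obtained by inserting in (1) a kernel smoother whose bias has order $r$. For additive $m$ it gives the following orders of error:

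- $n^{-r/(2r+1)}$ if $q>3/2$ and $r>\max\{2,d-1\}$;
- $n^{-r/(2r+4-2q)}\log n$ if $1<q\le3/2$ and $r>\max\{3,d+1\}$;
- $n^{-r/(2r+2)}$ if $q=1$ and $r>\max\{3,d+1\}$.

He called the slowdown the curse of fractionality.

Later work bears on this result in two ways. Methods that rely on additivity recover the components at the one-dimensional rate in any dimension (Horowitz and Mammen, 2004; Hengartner and Sperlich, 2005). Without additivity, the case $q=1$ is related to functionals of level sets, which are studied by Chernozhukov, Fernández-Val, and Luo (2018), Qiao (2021), and Munch and Gerds (2026). The closest result is that of Chen and Gao (2026). Given enough smoothness, they obtain the minimax rate $n^{-r/(2r+k)}$ for integrals over submanifolds of codimension $k$. With $k=2$ this agrees with Linton's rate for the median, and we do not claim that exponent as new. These results do not cover fractional $q$, where the derivative of the functional has a weight that is spread over all $z$ but is unbounded near a level set.

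In this paper we determine how much of the curse is unavoidable when additivity is not imposed. Put $q^*=(3r+1)/(2r+1)$. Under Assumptions A and B below, and when $r\ge(d+2)/4$, the minimax rate for (1) is

$$\delta_n=\begin{cases}n^{-r/(2r+1)},&q>q^*,\\ n^{-r/(2r+1)}(\log n)^{(r+1)/(2r+1)},&q=q^*,\\ n^{-(r+q-1)/(2r+2)},&1\le q<q^*.\end{cases}\tag{2}$$

This is faster than Linton's rate by a power of $n$ for every $1<q<3/2$, and it removes his logarithm at $q=3/2$. The smoothness required grows like $d/4$ rather than $d$. For $1\le q<2$ we also find exactly where the exponent in (2) ceases to hold and what replaces it. Finally, we determine the cost of adapting to additivity.

The gain in rate comes from letting the bandwidth in the direction $w$ increase as $z$ approaches the level set. The gain in smoothness comes from a higher order bias correction.

Several of our tools are borrowed. Matching a linear estimator to a least favorable perturbation follows Donoho and Liu (1991), and smoothing the score follows Horowitz (1998). Higher order corrections with truncated multiresolution terms come from Bickel and Ritov (1988), Birgé and Massart (1995), Kerkyacharian and Picard (1996), and Robins, Li, Tchetgen, and van der Vaart (2008). Priors with matching moments are used as in Lepski, Nemirovski, and Spokoiny (1999). The adaptation argument is of the kind introduced by Lepski (1990) and Brown and Low (1996).

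## 2. ESTIMATION

We observe $n$ independent copies of $(X,Y)$, where $Y=m(X)+\varepsilon$, $E(\varepsilon|X)=0$, and $X\in\mathbb R^d$ has density $f$. The weight $p$ is infinitely differentiable, has compact support $A$, and is positive exactly on a connected open set. Let $Z$ have density $p$. Fix closed cubes with $\{0\}\times A\subset\operatorname{int}\mathcal X_0$ and $\mathcal X_0\subset\operatorname{int}\mathcal X$.

Let $\psi(u)=\operatorname{sign}(u)|u|^{q-1}$ and

$$G_g(t)=\int\psi(g(0,z)-t)\,p(z)\,dz.$$

Write $G=G_m$ and $\tau=\tau(m)$, taking the smallest minimizer in (1) in case of ties. Put $\alpha=q-1$ if $q<2$. If $q\ge2$, let $\alpha$ be any fixed number in $(1/2,1)$.

Let $K$ be a symmetric $C^\infty$ kernel on $[-1,1]$ with integral one and vanishing moments of orders $1,\dots,M$, where $M\ge r+q$. Write $K_h=h^{-1}K(\cdot/h)$, and let $\mathbb K_h$ be its $d$-fold product. The construction uses constants $a,\beta,\bar k,L$, specified in Section 3, and a factor $\lambda=\lambda_n\in[1/\log n,1]$ that permits undersmoothing.

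A *block* is a fresh subsample of size $N=\lfloor n/\log^3n\rfloor$. Only $O(\log^2n)$ blocks are used, so $n_*\sim n$ observations remain. We call these the *main sample*. A *fit at scale $\ell$* divides $\mathcal X$ into congruent cubes of side between $\ell/2$ and $\ell$ and fits a polynomial of degree $\lceil r\rceil-1$ by least squares on each. Undefined quantities are set to zero.

**Pilot estimators.** Put $H=N^{-1/(2r+d)}$. Let $\bar m$ be the pointwise median of $\lceil\log^2n\rceil$ fits at scale $H$ from different blocks, a device of Nemirovsky and Yudin (1983). Set $\hat m=\mathbb K_H*\bar m$ and $\Delta=m-\hat m$.

Let $\hat f$ be a kernel density estimator from another block. It uses a smooth compactly supported kernel of order greater than $\gamma$ and bandwidth $N^{-1/(2\gamma+d)}$, and it is truncated below at $c_0$. The constants $\gamma$ and $c_0$ are those of Section 3.

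**Linear functionals of $\Delta$.** From a *fitting block* compute a fit $\check m$ at scale $(\log^2n/N)^{1/d}$. With a further subsample $\mathcal B$, estimate $\int g\Delta$ by

$$\xi(g)=\int g(\check m-\hat m)+\frac1{|\mathcal B|}\sum_{i\in\mathcal B}\frac{g(X_i)\{Y_i-\check m(X_i)\}}{\hat f(X_i)}.\tag{3}$$

Let $\xi_0,\dots,\xi_{\bar k}$ be versions of (3) computed from disjoint data.

**The linear correction.** Fix $t$ and put $\hat u(z)=\hat m(0,z)-t$. Define

$$b=\max\{\lambda n^{-1/(2r+2)},n^{-\beta}\},\qquad\psi_b=\psi*K_b,$$

$$\nu=\frac{1-\alpha}{r+1},\qquad I=\int_b^1u^{-(2r+1)\nu}du,\qquad h_*=\lambda(nI)^{-1/(2r+1)}.\tag{4}$$

The variable bandwidth and the associated weight are

$$h(z)=h_*(b+|\hat u(z)|)^{-\nu},\qquad\phi(w,z)=\psi_b'(\hat u(z))\,p(z)\,K_{h(z)}(w).\tag{5}$$

The integral $I$ stays bounded as $b\to0$ exactly when $q>q^*$. This is the source of the threshold in (2).

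**Higher order corrections.** Let $H_j=2^{-j}H$ for $0\le j\le J$, where $J$ is the first index with $H_J\le b$. Put $D_0=\mathbb K_H$ and $D_j=\mathbb K_{H_j}-\mathbb K_{H_{j-1}}$ for $j\ge1$. Define

$$\hat\Delta^i_j(z)=\xi_i\big(D_j((0,z)-\cdot)\big),\qquad\Lambda_k(g_1,\dots,g_k)=\int\psi_b^{(k)}(\hat u)\,g_1\cdots g_k\,p\,dz.$$

For $\mathbf j\in\{0,\dots,J\}^k$ let $\underline H=\min_iH_{j_i}$ and $B_{\mathbf j}=\underline H^{\alpha+1-k}\prod_iH_{j_i}^r$. We estimate $G(t)$ by

$$\hat G(t)=\int\psi_b(\hat u)p\,dz+\xi_0(\phi)+\sum_{k=2}^{\bar k}\frac1{k!}\sum_{\mathbf j:\,B_{\mathbf j}\ge n^{-a}}\Lambda_k(\hat\Delta^1_{j_1},\dots,\hat\Delta^k_{j_k}).\tag{6}$$

**Solving the first-order condition.** Start from $t_0=\tau(\hat m)$ and put

$$\hat\Gamma=\frac{G_{\hat m}(t_0-H^{r/2})-G_{\hat m}(t_0+H^{r/2})}{2H^{r/2}},\qquad t_l=t_{l-1}+\frac{\hat G_l(t_{l-1})}{\hat\Gamma},\quad l=1,\dots,L.$$

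Each $\hat G_l$ is (6) computed with fresh versions of (3). Every subsample $\mathcal B$ is a block, except that $\xi_0$ in the last step uses the main sample. Our estimator is $\hat\tau=t_L$. With $\phi$ taken from the last step, its standard error $\hat v$ is given by

$$\hat v^2=\frac1{(n_*\hat\Gamma)^2}\sum_{i\in\text{main sample}}\frac{\phi(X_i)^2\{Y_i-\hat m(X_i)\}^2}{\hat f(X_i)^2}.$$

## 3. ASYMPTOTICS

Let $\|\cdot\|_r$ be the Hölder norm. It controls the derivatives up to order $\lceil r\rceil-1$ and the Hölder constants, with exponent $r+1-\lceil r\rceil$, of the highest of these. Throughout, $r>1$, $d\ge2$, and $q\ge1$ are fixed.

**Assumption A.**

(a) On $\mathcal X$, both $f(x)$ and $\operatorname{var}(\varepsilon|X=x)$ lie in $[c_0,C_0]$.

(b) $\|m\|_r\le C_0$ on $\mathcal X$.

(c) $|\nabla_zm(0,z)|\ge c_0$ whenever $z\in A$ and $|m(0,z)-\tau|\le c_0$. The density of $m(0,Z)$, which is then continuous near $\tau$, is at least $c_0$ at $\tau$.

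**Assumption B.** $\|f\|_\gamma\le C_0$ on $\mathcal X$, for a fixed $\gamma>0$ such that

$$\rho_f:=\frac rd+\frac\gamma{2\gamma+d}>\frac r{2r+1}.$$

Let $\mathcal P$ be the set of laws satisfying A and B. For the lower bounds we take $c_0$ sufficiently small and $C_0$ sufficiently large, given $p,\mathcal X,r,q$.

Condition A(c) corresponds to Linton's Assumption B1, although we impose it for all $q$. The inequality in B holds for every $\gamma>0$ when $d\le2r+1$, and for any $r$ and $d$ when $\gamma$ is large. We ask more of the weight $p$ than he does, and we treat the conditional mean only.

Define

$$\rho_1=\frac r{2r+1},\quad\rho_2=\frac{r+\alpha}{2r+2},\quad\rho_3=\frac{2(2r-1+\alpha)}{4r+d+2},\quad\rho_4=\frac{r(r+\alpha)}{2r+d},$$

and let $\rho$ be the smallest of the four. Our condition on smoothness and dimension is

$$\min\{\rho_1,\rho_2\}<\min\{\rho_3,\rho_4\}.\tag{7}$$

Direct calculation gives

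$$\rho_2<\rho_3\iff(r+\alpha)(d-2)<4(r^2-1),\qquad\rho_2<\rho_4\iff d<2r^2.\tag{8}$$

Thus (7) holds for every $q$ if $r\ge(d+2)/4$. For example, two derivatives suffice for six covariates. Every triple $(q,r,d)$ in Linton's theorem satisfies (7), and it satisfies the inequality in B with $\gamma=1$.

To specify the tuning constants, put

$$\bar\rho=\min\Big\{1,\ \rho_f,\ \rho_3,\ \rho_4,\ \rho_2+\Big(\frac r{2r+d}-\frac1{2r+2}\Big)_+\Big\}.$$

Then $\bar\rho\ge\rho$. Under (7) the inequality is strict, because the positive part vanishes only if $\rho_2\ge\rho_4$. Choose

$$0<a<\bar\rho,\qquad\max\Big\{\frac1{2r+d},\frac a{r+\alpha}\Big\}<\beta<\frac r{2r+d}.$$

Finally, choose integers $\bar k\ge\{r/(2r+d)-\beta\}^{-1}$ and $L\ge1+1/c_*$, where $c_*=\varsigma\min\{a,\rho,r/(4r+2d)\}$ and $\varsigma=\min\{1,r-1\}$.

### 3.1. Asymptotic Normality and the Optimal Rate

**THEOREM 1.** *Suppose that Assumptions A and B and condition (7) hold, and take $a>\rho$.*

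*(a) If $\lambda=1$, then $\hat\tau-\tau=O_p(\delta_n)$ uniformly over $\mathcal P$.*

*(b) Suppose also that $\sup_{x\in\mathcal X}E\{\varepsilon^21(|\varepsilon|>R)|X=x\}\to0$ as $R\to\infty$. Then*

$$\frac{\hat\tau-\tau-\mu_n}{\hat v}\to N(0,1)$$

*in distribution, where the bias $\mu_n$ is independent of the main sample and $\mu_n/\hat v=O_p(\lambda^{r+1/2})$. Both $\delta_n/\hat v$ and $\lambda\hat v/\delta_n$ are $O_p(1)$. In particular, $\mu_n$ can be omitted if $\lambda\to0$.*

*(c) There is $c>0$ such that*

$$\liminf_{n\to\infty}\ \inf_T\ \sup_{P\in\mathcal P}P(|T-\tau|\ge c\delta_n)>0,$$

*where the infimum is over all estimators. This part does not need (7).*

The comparison with Linton's exponent follows from the identity

$$(r+q-1)(2r+4-2q)-r(2r+2)=2(q-1)(2-q).$$

Part (b) gives confidence intervals whose length exceeds $\delta_n$ by an arbitrarily slowly growing factor.

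### 3.2. Low Smoothness

For $q<2$, condition (7) cannot be relaxed, except possibly to allow equality.

**THEOREM 2.** *Suppose that $1\le q<2$ and that Assumptions A and B hold. Let $\eta>0$.*

*(a) If $a>\rho-\eta$, then $\sup_{P\in\mathcal P}P(|\hat\tau-\tau|\ge n^{-\rho+\eta})\to0$.*

*(b) $\liminf_n\inf_T\sup_{P\in\mathcal P}P(|T-\tau|\ge n^{-\rho-\eta})>0$.*

The lower bounds in both theorems hold even when $X$ is known to be uniform on $\mathcal X$.

### 3.3. Additive Models

Let $\mathcal P_0$ consist of the laws in $\mathcal P$ for which $m$ is additive on $\mathcal X$. The preceding lower bounds use nonadditive functions, and they do not prevent faster estimation on $\mathcal P_0$. The question is what such a gain costs elsewhere.

**THEOREM 3.** *Suppose that Assumptions A and B and condition (7) hold.*

*(a) For every $q\ge1$ and every sequence $R_n\to\infty$, there is an estimator whose error is $O_p(n^{-r/(2r+1)})$ uniformly over $\mathcal P_0$ and $O_p(R_n\delta_n)$ uniformly over $\mathcal P$.*

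*(b) If $q\le q^*$, no estimator has both properties with $R_n$ bounded.*

## 4. CONCLUSION

Part of the curse of fractionality comes from the estimator, and a variable bandwidth removes it. Under (7), the part that remains occurs exactly for $q\le(3r+1)/(2r+1)$, and its size is given by (2). It can be avoided at additive functions for an arbitrarily slowly growing loss elsewhere.

Our estimator is designed to settle rates. It requires knowledge of $r$ and $\gamma$, and we make no claim about its behavior in small samples. When (7) fails and $q<2$, we have determined the exponent but not the factors of order $n^{o(1)}$.

## REFERENCES

Bickel, P.J. & Y. Ritov (1988) Estimating integrated squared density derivatives: Sharp best order of convergence estimates. *Sankhyā A* 50, 381–393.

Birgé, L. & P. Massart (1995) Estimation of integral functionals of a density. *Annals of Statistics* 23, 11–29.

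Brown, L.D. & M.G. Low (1996) A constrained risk inequality with applications to nonparametric functional estimation. *Annals of Statistics* 24, 2524–2535.

Chen, X. & W.Y. Gao (2026) Thin Sets Are Not Equally Thin: Minimax Learning of Submanifold Integrals. arXiv:2507.12673.

Chernozhukov, V., I. Fernández-Val, & Y. Luo (2018) The sorted effects method: Discovering heterogeneous effects beyond their averages. *Econometrica* 86, 1911–1938.

Donoho, D.L. & R.C. Liu (1991) Geometrizing rates of convergence, III. *Annals of Statistics* 19, 668–701.

Hengartner, N.W. & S. Sperlich (2005) Rate optimal estimation with the integration method in the presence of many covariates. *Journal of Multivariate Analysis* 95, 246–272.

Horowitz, J.L. (1998) Bootstrap methods for median regression models. *Econometrica* 66, 1327–1351.

Horowitz, J.L. & E. Mammen (2004) Nonparametric estimation of an additive model with a link function. *Annals of Statistics* 32, 2412–2443.

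Kerkyacharian, G. & D. Picard (1996) Estimating nonquadratic functionals of a density using Haar wavelets. *Annals of Statistics* 24, 485–507.

Lepski, O.V. (1990) On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications* 35, 454–466.

Lepski, O., A. Nemirovski, & V. Spokoiny (1999) On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113, 221–253.

Linton, O. (2001) Estimating additive nonparametric models by partial $L_q$ norm: The curse of fractionality. *Econometric Theory* 17, 1037–1050.

Linton, O. & J.P. Nielsen (1995) A kernel method of estimating structured nonparametric regression based on marginal integration. *Biometrika* 82, 93–100.

Munch, A. & T.A. Gerds (2026) Nonparametric Inference for Sublevel-Set Probabilities of Conditional Average Treatment Effect Functions. arXiv:2605.15373.

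Nemirovsky, A.S. & D.B. Yudin (1983) *Problem Complexity and Method Efficiency in Optimization*. New York: Wiley.

Newey, W.K. (1994) Kernel estimation of partial means and a general variance estimator. *Econometric Theory* 10, 233–253.

Qiao, W. (2021) Nonparametric estimation of surface integrals on level sets. *Bernoulli* 27, 155–191.

Robins, J., L. Li, E. Tchetgen, & A. van der Vaart (2008) Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2, 335–421.

Stone, C.J. (1985) Additive regression and other nonparametric models. *Annals of Statistics* 13, 689–705.

Tjøstheim, D. & B. Auestad (1994) Nonparametric identification of nonlinear time series: Projections. *Journal of the American Statistical Association* 89, 1398–1409.

Tsybakov, A.B. (2009) *Introduction to Nonparametric Estimation*. New York: Springer.

## APPENDIX

The constants $c,C$ do not depend on $n$ or on $P\in\mathcal P$, and inequalities are asserted for large $n$. The symbols $\tilde O$ and $\tilde O_p$ omit powers of $\log n$. The choice of $\beta$ gives $2H^r\le b\le H$. By homogeneity of $\psi$, for $u$ in a bounded set,

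$$|\psi_b^{(k)}(u)|\le C_k(b+|u|)^{\alpha-k},\qquad k\ge0.\tag{A.1}$$

**LEMMA 1.** *There are $c_1>0$ and a neighborhood $A_0$ of $A$ with the following properties, where $T_0=[\tau-4c_1,\tau+4c_1]$.*

*(a) Let $\|g\|_r\le C$, and let $g$ be sufficiently close to $m$ in $C^1(\mathcal X_0)$. Then $|\nabla_zg(0,z)|\ge c_0/2$ if $z\in A_0$ and $g(0,z)\in T_0$. On $T_0$ the density of $g(0,Z)$ is at least $c_0/2$ and has bounded $C^{r-1}$ norm. For every interval $T\subset T_0$, the set $\{z\in A_0:g(0,z)\in T\}$ has measure at most $C|T|$, and the integral of $p^2$ over it is at least $c|T|$.*

*(b) For $|t-\tau|\le c_1$ we have $c\le-G'(t)\le C$, and $G'$ has bounded $C^\varsigma$ norm there.*

*(c) For these $t$, $\left|\int\psi_b(m(0,z)-t)p(z)dz-G(t)\right|\le Cb^{r+\alpha}$.*

**Proof.** (a) The gradients are equicontinuous. This gives the first claim and allows us to cover the relevant set by boundedly many balls of fixed radius, on each of which one partial derivative is bounded away from zero. On each ball use $g(0,\cdot)$ as a coordinate. The inverse map is bounded in $C^r$, so its Jacobian is bounded in $C^{r-1}$. A partition of unity gives the measure bound and the smoothness of the density.

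The distribution functions of $g(0,Z)$ and $m(0,Z)$ differ near $\tau$ by $O(\|g-m\|_\infty)$. Their densities are equicontinuous and hence are also uniformly close. This gives the lower bound on the density after decreasing $c_1$. The claim about $p^2$ then follows from the Cauchy–Schwarz inequality.

(b) Let $0\le\zeta\le1$ be smooth, supported in $T_0$, and equal to one within $2c_1$ of $\tau$. Let $\pi$ be $\zeta$ times the density of $V=m(0,Z)$. Then

$$-G'(t)=\int\pi(u+t)\,d\psi(u)+E[\psi'(V-t)\{1-\zeta(V)\}].$$

The measure $d\psi$ is locally finite and charges every neighborhood of zero. The first term is therefore bounded below and bounded in $C^\varsigma$. The second is nonnegative and smooth.

(c) Put $Q=\psi*K-\psi$, so that $\psi_b(u)-\psi(u)=b^{q-1}Q(u/b)$. Taylor's formula gives $|Q(u)|\le C(1+|u|)^{q-2-M}$.

Moreover, $\int u^jQ(u)du=0$ for integers $0\le j<r$. To see this, let $g_R$ be $u^j$ times a smooth cutoff at scale $R$. Then

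$$\int g_RQ=\int\psi\,(K*g_R-g_R)=O(R^{q-1+j-M})\to0.$$

The part of the error weighted by $\zeta$ equals $b^q\int Q(u)\pi(t+bu)du$. Expanding $\pi$ about $t$ shows that it is $O(b^{q+r-1})$. The remaining part is $O(b^{M+1})$. ∎

In analyzing a given step of the iteration we condition on $\mathcal F$. This is generated by the pilot blocks, the data of earlier steps, and the covariates of the current fitting blocks.

**LEMMA 2.** *On an event in $\mathcal F$ whose probability tends to one uniformly over $\mathcal P$, the following statements hold on $\mathcal X_0$.*

*(a) $\|\Delta\|_\infty\le CH^r$, $\|\nabla\Delta\|_\infty\le CH^{r-1}$, $\|\hat m\|_r\le C$, and $\|\partial^l\hat m\|_\infty\le C_lH^{1-|l|}$ for $|l|\ge1$.*

*(b) For each $\xi$ there is an $\mathcal F$-measurable function $e$, with $\|e\|_\infty=\tilde O(n^{-\rho_f})$, such that for $\mathcal F$-measurable $g$ supported in $\mathcal X_0$,*

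$$\xi(g)=\int g(\Delta+e)+\frac1{|\mathcal B|}\sum_{i\in\mathcal B}\frac{g(X_i)\varepsilon_i}{\hat f(X_i)}+\mathcal R(g).$$

*Here $E\mathcal R(g)=0$ and $E\mathcal R(g)^2\le o(1)\|g\|_2^2/|\mathcal B|$. In particular, $\operatorname{var}\xi(g)\le C\|g\|_2^2/|\mathcal B|$.*

**Proof.** Consider a fit at a scale $\ell$ with $N\ell^d\ge\log^2n$. On each cube form the Gram matrix of the rescaled monomials and divide it by $N\ell^d$. By Bernstein's inequality and a union bound, all these matrices have eigenvalues in $[c,C]$ with probability tending to one. Given such covariates, the fits on different cubes are independent. Their bias is $O(\ell^r)$, and the expected squared supremum of their stochastic error on a cube is $O(1/(N\ell^d))$.

For $\ell=H$ we have $1/(NH^d)=H^{2r}$. Each fit is therefore within $CH^r$ of $m$ on a given cube with probability at least $3/4$. Hoeffding's inequality and a union bound give $\|\bar m-m\|_\infty\le CH^r$.

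Now write $\hat m=\mathbb K_H*m+\mathbb K_H*(\bar m-m)$. The derivatives of order $l$ of the second term are $O(H^{r-|l|})$. Together with interpolation and the usual bounds for the first term, this proves (a).

Bernstein's inequality on a fine grid also gives the standard bound $\|\hat f-f\|_\infty=\tilde O(n^{-\gamma/(2\gamma+d)})$. Let $P_{\mathcal B}$ be the empirical measure of $\mathcal B$. The identity in (b) holds with $e=(E\check m-m)(1-f/\hat f)$ and

$$\mathcal R(g)=(P_{\mathcal B}-P)\frac{g(m-\check m)}{\hat f}+\int g(\check m-E\check m)\Big(1-\frac f{\hat f}\Big).$$

The bound on $e$ follows from the bias bound for $\check m$. The first term of $\mathcal R(g)$ has second moment $o(1)\|g\|_2^2/|\mathcal B|$, because $\sup_xE\{\check m(x)-m(x)\}^2\to0$. By independence across cubes and Cauchy–Schwarz within cubes, the second has variance at most $C\|\hat f-f\|_\infty^2\|g\|_2^2/N=o(1)\|g\|_2^2/n$. ∎

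We work on this event and suppose that $|t-\tau|\le c_1$. By Lemma 1(a),

$$\operatorname{Leb}\{z\in A_0:|\hat u(z)|\le s\}\le Cs\qquad\text{for all }s>0.\tag{A.2}$$

**LEMMA 3.** *Let $2\le k\le\bar k$ and $b/2\le h\le H$, and put $\Omega=(h+|\hat u|)^{\alpha-k}1_{A_0}$. If $g$ is smooth and $|\partial^lg|\le h^{-|l|}$ for $|l|\le k$, then*

$$\Big|\int\psi_b^{(k)}(\hat u)\,g\,p\,dz\Big|\le C\int_{\operatorname{dist}(z,\operatorname{supp}g)\le h}\Omega(z)\,dz.$$

*Furthermore, $\|\Omega\|_1\le Ch^{\alpha+1-k}$ and $\|\Omega\|_2\le Ch^{\alpha+1/2-k}$.*

**Proof.** Use a smooth partition of unity on balls of diameter $h$ with bounded overlap. On a ball where $|\hat u|\ge h$ throughout, apply (A.1).

On any other ball meeting $A$ we have $|\hat u|\le Ch$ and $|\nabla\hat u|\ge c_0/2$. By Lemma 2(a), the field $V=\nabla\hat u/|\nabla\hat u|^2$ satisfies $|\partial^lV|\le Ch^{-|l|}$. Also, $\psi_b^{(k)}(\hat u)=(V\cdot\nabla)^k\psi_b(\hat u)$. Integrating by parts $k$ times and using $|\psi_b(\hat u)|\le Ch^\alpha$ bounds the contribution of the ball by $Ch^{\alpha-k}$ times its volume. Summing over the balls proves the inequality.

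The norm bounds follow from (A.2), because $\alpha-k<-1$. ∎

For an index $\mathbf j$ of length $k\ge2$, choose $i_0$ with $H_{j_{i_0}}=\underline H$ and put

$$S_{\mathbf j}=B_{\mathbf j}\,(N\underline H^{2r+2})^{-1/2}\prod_{i\ne i_0}(NH_{j_i}^{2r+d})^{-1/2}.$$

We shall see that $B_{\mathbf j}$ bounds the cost of omitting a term from (6), whereas $S_{\mathbf j}$ bounds the standard deviation of a retained term.

**LEMMA 4.** *$\min\{B_{\mathbf j},S_{\mathbf j}\}\le N^{-\bar\rho}$.*

**Proof.** Write $\underline H=N^{-y}$, and write the geometric mean of the other $k-1$ scales as $N^{-x}$. With $x_0=1/(2r+d)$, the point $(x,y)$ lies in the triangle $x_0\le x\le y\le rx_0$. We have

$$-\log_NB=(k-1)(rx-y)+(r+\alpha)y,$$

$$\Theta:=2\log_N(S/B)=(k-1)\{(2r+d)x-1\}+(2r+2)y-1.$$

These formulas show that $S$ increases in both $x$ and $y$. If $\Theta<0$, move toward $(rx_0,rx_0)$ until $\Theta=0$ or that corner is reached. This increases $\min\{B,S\}=S$. It therefore suffices to bound $B$ on the edge $y=rx_0$ and on the polygon where $\Theta\ge0$.

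On that edge, $B\le N^{-\rho_4}$. On the polygon, $\log B$ is linear, so we need only consider vertices. Because $\Theta(x_0,x_0)\le0$, a vertex off the edge has $\Theta=0$ and either $x=x_0$ or $x=y$. In the first case $y=1/(2r+2)<rx_0$, and

$$-\log_NB=\rho_2+(k-1)(rx_0-y)\ge\bar\rho.$$

In the second case,

$$-\log_NB=\kappa_k:=\frac{k\{k(r-1)+1+\alpha\}}{(2r+d)(k-\vartheta)},\qquad\vartheta=\frac{d-2}{2r+d}\in[0,1).$$

The sequence $\kappa_k$ is convex and $\kappa_2=\rho_3$. Hence, if $\kappa_3\ge\kappa_2$, then $\kappa_k\ge\rho_3$ for all $k\ge2$.

If $\kappa_3<\kappa_2$, then $6(r-1)<\vartheta\{5(r-1)+1+\alpha\}$. This forces $r<2+\alpha$ and hence $r+\alpha<4$. The expression in braces is then less than $4r$, so $\vartheta r>3(r-1)/2$. For $k\ge3$, the difference $\kappa_k-\rho_4$ has the sign of

$$k(r-1)(k-1-r-\alpha)+\vartheta r(r+\alpha)\ge(r-1)\{3(2-r-\alpha)+\tfrac32(r+\alpha)\}>0.$$

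Thus $\kappa_k\ge\min\{\rho_3,\rho_4\}$ in all cases. ∎

Put $s_n=n^{-r/(2r+1)}I^{(r+1)/(2r+1)}$. From (4),

$$cb^{1-(2r+1)\nu}\le I\le1/b,\qquad h_*b^{-\nu}\le C\lambda(nb)^{-1/(2r+1)}\to0.\tag{A.3}$$

**LEMMA 5.** *Let $t$ be $\mathcal F$-measurable with $|t-\tau|\le c_1$, and let $\mathcal B$ be the subsample used by $\xi_0$. Then*

$$\hat G(t)-G(t)=\mu+\frac1{|\mathcal B|}\sum_{i\in\mathcal B}\frac{\phi(X_i)\varepsilon_i}{\hat f(X_i)}+\mathcal R(\phi)+\tilde O_p(n^{-a}),$$

*where $\mu$ is $\mathcal F$-measurable and $|\mu|\le C\lambda^rs_n$. Moreover,*

$$\|\phi\|_2^2/n\asymp s_n^2/\lambda,\qquad\|\phi\|_\infty^2/(n\|\phi\|_2^2)\to0.\tag{A.4}$$

**Proof.** *Expansion.* Put $\Delta_j(z)=(D_j*\Delta)(0,z)$. Then

$$|\partial^l\Delta_j|\le CH_j^{r-|l|},\qquad\Big|\Delta(0,\cdot)-\sum_{j\le J}\Delta_j\Big|\le Cb^r.\tag{A.5}$$

For $j=0$ the first bound uses $\|\Delta\|_\infty\le CH^r$. The other bounds use $\|\Delta\|_r\le C$ and the vanishing moments of $K$.

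Apply Lemma 1(c), and expand $\psi_b(\hat u+\Delta)$ to order $\bar k$. The Taylor remainder is $O((H^r/b)^{\bar k+1})=O(n^{-1})$. In the term of order $k\ge2$, replace $\Delta$ by $\sum_j\Delta_j$. By (A.1) and (A.2), this costs at most $Cb^rH^{r(k-1)}b^{\alpha+1-k}\le Cb^{r+\alpha}$. Therefore

$$G(t)=\int\psi_b(\hat u)p+\Lambda_1(\Delta(0,\cdot))+\sum_{k=2}^{\bar k}\frac1{k!}\sum_{\mathbf j}\Lambda_k(\Delta_{j_1},\dots,\Delta_{j_k})+O(b^{r+\alpha}+n^{-1}).$$

If $b=n^{-\beta}$, then $b^{r+\alpha}\le n^{-a}$. Otherwise $b\le\lambda(nb)^{-1/(2r+1)}$, and (A.3) gives

$$\lambda^rs_n\ge c\lambda^rb^\alpha(nb)^{-r/(2r+1)}\ge cb^{r+\alpha}.$$

In both cases the remainder has an admissible order.

*The linear term.* We have $1-\alpha=(r+1)\nu$. Hence (A.1) and (A.2) give

$$\Big|\int\phi\Delta-\Lambda_1(\Delta(0,\cdot))\Big|\le C\int_A(b+|\hat u|)^{\alpha-1}h(z)^rdz\le Ch_*^rI=C\lambda^rs_n.$$

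Also $\|\phi\|_1\le C\log n$, so $\int\phi e=O(n^{-a})$. Lemma 2(b) now gives the stated expansion for this term.

Next,

$$\|\phi\|_2^2=\|K\|_2^2\,h_*^{-1}\int\psi_b'(\hat u)^2(b+|\hat u|)^\nu p^2dz.$$

The integral is at most $CI$. By Lemma 1(a), it is at least $c\int_{-c_1}^{c_1}\psi_b'(u)^2(b+|u|)^\nu du$. This in turn is at least $cI$, for the following reasons.

- If $q=1$, then $\psi_b'=2K_b$ and $I\asymp b^{\nu-1}$.
- If $1<q<2$, then $\psi_b'(u)\ge cu^{\alpha-1}$ for $u\ge Cb$.
- If $q\ge2$, then $I\asymp1$ and $\psi_b'\ge c$ on $[c_1/2,c_1]$.

Thus $\|\phi\|_2^2/n\asymp I/(nh_*)=s_n^2/\lambda$. Furthermore, $\|\phi\|_\infty\le Cb^{-r\nu}/h_*$. By (A.3), the second ratio in (A.4) is at most $C/(nh_*b)$, and

$$nh_*b\ge\lambda(n^{2r}b^{2r+2})^{1/(2r+1)}\to\infty.$$

*Omitted terms.* There are $\tilde O(1)$ indices $\mathbf j$. By (A.5) and Lemma 3 with $h=\underline H$, we have $|\Lambda_k(\Delta_{j_1},\dots,\Delta_{j_k})|\le CB_{\mathbf j}$. The terms omitted from (6) therefore contribute $\tilde O(n^{-a})$.

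*Means of retained terms.* Because $H^r\le\underline H$, a retained index satisfies $n^{-a}\le B_{\mathbf j}\le\underline H^r$. Let $e_i$ be the function associated with $\xi_i$ in Lemma 2(b). Then

$$\tilde\Delta_i:=E\hat\Delta^i_{j_i}=\Delta_{j_i}+(D_{j_i}*e_i)(0,\cdot),$$

and the derivatives of the last term are $O(n^{-a}H_{j_i}^{-|l|})$. In particular, $\tilde\Delta_i$ satisfies the first bound of (A.5) at scale $H_{j_i}$.

By independence, the retained term has mean $\Lambda_k(\tilde\Delta_1,\dots,\tilde\Delta_k)$. Replace one factor at a time and apply Lemma 3. The bias is at most $Cn^{-a}\underline H^\alpha(H^r/\underline H)^{k-1}\le Cn^{-a}$.

*Variances of retained terms.* Write each $\xi_i$ as its mean plus a centered part, and expand the product. Let $T\ne\emptyset$ be the set of centered factors in one summand. Applying the variance bound of Lemma 2(b) successively to the independent $\xi_i$, $i\in T$, bounds the second moment of this summand by $CN^{-|T|}\|\Phi_T\|_2^2$, where

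$$\Phi_T((x_i)_{i\in T})=\int\psi_b^{(k)}(\hat u)\prod_{i\in T}D_{j_i}((0,z)-x_i)\prod_{i\notin T}\tilde\Delta_i(z)\,p(z)\,dz.$$

Let $o$ index the smallest scale in $T$, with $o=i_0$ if $i_0\in T$. Write $x_i=(w_i,z_i)$. The kernel $\Phi_T$ vanishes unless $|w_i|+|z_i-z_o|\le CH_{j_i}$ for all $i\in T$. Lemma 3 gives

$$|\Phi_T|\le C\prod_{i\notin T}H_{j_i}^r\prod_{i\in T}H_{j_i}^{-d}\int_{|z-z_o|\le CH_{j_o}}\Omega(z)\,dz.$$

By Young's inequality, the last integral has $L_2(dz_o)$ norm at most $CH_{j_o}^{d-1}\underline H^{\alpha+1/2-k}$. Integrating over the other variables yields

$$N^{-|T|/2}\|\Phi_T\|_2\le CB_{\mathbf j}\,(NH_{j_o}^{2r+1}\underline H)^{-1/2}\prod_{i\in T\setminus\{o\}}(NH_{j_i}^{2r+d})^{-1/2}\le CS_{\mathbf j}.$$

The last step uses $H_{j_o}\ge\underline H$ and $NH_j^{2r+d}\le1$. Finally, $B_{\mathbf j}\ge n^{-a}>N^{-\bar\rho}$, so Lemma 4 gives $S_{\mathbf j}\le n^{-a}$. ∎

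**Proof of Theorems 1(a), 1(b), and 2(a).** Let $\Gamma=-G'(\tau)$. Monotonicity of $\psi$ gives

$$G(t+CH^r)\le G_{\hat m}(t)\le G(t-CH^r).$$

By Lemma 1(b), it follows that $t_0-\tau=O(H^r)$ and $\hat\Gamma-\Gamma=O(H^{\varsigma r/2})$. As long as $|t_{l-1}-\tau|\le c_1$,

$$t_l-\tau=\frac{(\hat G_l-G)(t_{l-1})}{\hat\Gamma}+O\big\{(H^{\varsigma r/2}+|t_{l-1}-\tau|^\varsigma)|t_{l-1}-\tau|\big\}.$$

Because $b\ge\lambda n^{-1/(2r+2)}$, evaluation of $I$ gives $s_n\le C\lambda^{-1/2}\delta_n$. By Lemma 5, the first term on the right is $\tilde O_p(n^{-a'})$, where $a'=\min\{a,\rho\}$.

Induction shows that every iterate is within $\tilde O_p(n^{-c_*/\varsigma})$ of $\tau$, and then that $t_l-\tau=\tilde O_p(n^{-lc_*}+n^{-a'})$. All bounds are uniform over $\mathcal P$. This proves Theorem 2(a).

Now assume (7) and $a>\rho$. If $q\le q^*$, then $\rho=\rho_2$, so $\beta>1/(2r+2)$ and $b=\lambda n^{-1/(2r+2)}$. If $q>q^*$, then $I\asymp1$. In either case $s_n\ge c\delta_n$.

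Since $t_{L-1}-\tau=\tilde O_p(n^{-\rho})$, the last step gives

$$\hat\tau-\tau=\frac\mu{\hat\Gamma}+\frac1{n_*\hat\Gamma}\sum_{i\in\text{main sample}}\frac{\phi(X_i)\varepsilon_i}{\hat f(X_i)}+o_p(\lambda^{-1/2}s_n).$$

Put $\mu_n=\mu/\hat\Gamma$. By A(a) and (A.4), the second term has conditional variance $v_n^2\asymp s_n^2/\lambda$. This proves Theorem 1(a).

Under the condition of Theorem 1(b), the second part of (A.4) implies the conditional Lindeberg condition. This gives asymptotic normality. It also implies that the sum of the squared summands, divided by $v_n^2$, tends to one in probability. Replacing $\varepsilon_i$ by $Y_i-\hat m(X_i)$ does not affect that limit, because $\|\Delta\|_\infty\to0$. Thus $\hat v/v_n\to1$ in probability, and the remaining claims follow. ∎

**A submodel for the lower bounds.** Write $z=(u,v)$, with $u\in\mathbb R$ and $v\in\mathbb R^{d-2}$. The density of the first coordinate of $Z$ is positive exactly on an open interval, and this interval contains its $L_q$ location. After translating $z$, we may suppose that this location is zero and that $p(0,0)>0$.

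Let $m_0(w,u,v)=u$, which is additive and has $\tau(m_0)=0$. Let $X$ be uniform on $\mathcal X$, put $Y_0=2\sup_{\mathcal X}|u|+2$, and let

$$P_m(Y=y|X)=\tfrac12\{1+ym(X)/Y_0^2\},\qquad y=\pm Y_0.$$

All functions used below satisfy $\|m-m_0\|_r\le1$ and $\|m-m_0\|_{C^1}\to0$. By Lemma 1(a) applied at $m_0$, their laws belong to $\mathcal P$ for small $c_0$ and large $C_0$. Also $\tau(m)\to0$, and for $t$ near zero,

$$|G_m(t)|\asymp|t-\tau(m)|.\tag{A.6}$$

We use the following testing bound (Tsybakov, 2009, Sections 2.4 and 2.7.4). Suppose that under two priors $\tau$ belongs, with probability tending to one, to two sets at distance at least $2\delta$. Suppose also that the total variation distance between the two laws of the sample stays away from one. Then $\liminf_n\inf_T\sup_PP(|T-\tau|\ge\delta)>0$. A bounded Kullback–Leibler or chi-square divergence suffices for the condition on total variation.

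Fix a smooth function $0\le\varphi\le1$ supported in $(-1/2,1/2)$ and equal to one near zero.

**Proof of Theorems 1(c) and 3(b).** Here let $\lambda\ge1$ be fixed, put $b=\lambda n^{-1/(2r+2)}$, and define $I$ and $h_*$ by (4). Let

$$h(u)=h_*(b^2+u^2)^{-\nu/2},\qquad g(w,u)=h(u)^r\varphi(w/h(u)).$$

By (A.3), $h\le Cb$. Hence $|h^{(l)}|\le C_lhb^{-l}\le C_lh^{1-l}$ and $|\partial^lg|\le C_lh(u)^{r-|l|}$.

These bounds imply $\|g\|_r\le C$. Indeed, consider two points. If their distance is less than a small multiple of the larger of their bandwidths, then $h$ is comparable along the segment joining them, and we use the derivative of order $\lceil r\rceil$. Otherwise we bound the derivatives of order $\lceil r\rceil-1$ at the two points separately.

The constants do not depend on $\lambda$. We may therefore take $m_1=m_0+\iota g$ with a small $\iota>0$ independent of $\lambda$. The chi-square divergence between the two sample laws is at most

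$$\exp\Big(Cn\int_{\mathcal X}g^2\Big)\le\exp(Cnh_*^{2r+1}I)=\exp(C\lambda^{2r+1}).$$

On the other hand,

$$G_{m_1}(0)=\int\{\psi(u+\iota h(u)^r)-\psi(u)\}\,p\,dz\ge ch_*^rI.$$

To verify the inequality, note that the integrand is nonnegative and that $h^r=o(b)$.

- If $q=1$, the difference in braces equals two on $(-\iota h(b)^r,0)$, and $h(b)^r\asymp h_*^rI$.
- If $1<q<2$, it is at least $cu^{\alpha-1}h(u)^r$ on $[b,c]$.
- If $q\ge2$, integrate over a fixed interval and use $I\asymp1$.

By (A.6) and evaluation of $I$, we obtain $\tau(m_1)\ge c\lambda^{r-1/2}\delta_n$ for large $n$, with $c$ independent of $\lambda$. Taking $\lambda=1$ proves Theorem 1(c).

Now let $q\le q^*$, and suppose that $T=O_p(n^{-\rho_1})$ under $m_0$. Then $T=o_p(\delta_n)$ under $m_0$. The same holds under $m_1$, because the chi-square divergence is bounded. Under $m_1$ the error thus exceeds $c\lambda^{r-1/2}\delta_n/2$ with probability tending to one. Since $\lambda$ is arbitrary, this proves Theorem 3(b). ∎

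**Proof of Theorem 2(b).** By Theorem 1(c), we need only consider $\rho=\rho_3<\rho_2$ and $\rho=\rho_4<\rho_2$. In both cases $d\ge3$.

Fill a fixed neighborhood of $v=0$, on which $p(0,v)\ge c$, with $M_h\asymp h^{2-d}$ disjoint cubes of side $h$ and centers $v_j$. Put $\chi(v)=\prod_i\varphi(v^{(i)})$, the product being over the coordinates of $v$, and $\chi_j(v)=\chi((v-v_j)/h)$. We first record two facts.

*Divergence.* Suppose that $m=m_*+\sum_{j\le M_h}\theta_jg_j$. Here the $g_j$ are supported on disjoint cubes of side $h$ in $\mathbb R^d$, $|\theta_jg_j|\le Ch^r$, and $nh^{2r+d}\le1$. Let the $\theta_j$ be independent with common law $\Pi_0$ or $\Pi_1$, and suppose that these laws have the same moments of orders less than $k$.

Condition on the covariates, and let $n_j$ be the number in cube $j$. The likelihood ratio for this cube relative to $m_*$ is $\prod_i(1+\theta_jU_i)$, where

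$$U_i=\frac{Y_ig_j(X_i)}{Y_0^2+Y_im_*(X_i)}.$$

The $U_i$ are independent and centered under $m_*$, so products over distinct sets of observations are orthogonal. The squared $L_2$ distance between the two mixture likelihood ratios is therefore at most $4\sum_{l\ge k}\binom{n_j}l(Ch^{2r})^l$. Because $E\binom{n_j}l\le(Cnh^d)^l/l!$, its expectation is at most $C(nh^{2r+d})^k$. Summing over cubes gives

$$\mathrm{TV}\le CM_h(nh^{2r+d})^{k/2},\qquad\text{and}\qquad\mathrm{KL}\le CM_h(nh^{2r+d})^k\ \text{ if }\Pi_0\{0\}=1.\tag{A.7}$$

*A one-dimensional integral.* For smooth $\omega$ and smooth compactly supported $\varphi_1$, let

$$F(y;t,\omega)=\int\{\psi(u-t+y\varphi_1(u))-\psi(u-t)\}\,\omega(u)\,du.$$

For small $y$, the substitution $u\mapsto u+y\varphi_1(u)$ moves all dependence on $y$ out of $\psi$. Thus $F$ is smooth in $y$ near zero. Its derivatives are bounded uniformly when $t$ and the derivatives of $\omega$ are bounded. Moreover,

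$$\partial_y^lF(0;t,\omega)=(-1)^l\int\psi(u-t)\,(\varphi_1^l\omega)^{(l)}(u)\,du,\qquad l\ge1.\tag{A.8}$$

For smooth $\psi$ this is integration by parts. The same substitution extends it to our $\psi$ by approximation in $L_1$ on compact sets.

***Case $\rho=\rho_3<\rho_2$.*** Choose $\varphi_1$ supported in $(-1/2,1/2)$ with $\int\psi(\varphi_1^2)''\ne0$. For $q=1$ it suffices that $(\varphi_1^2)'(0)\ne0$. For $1<q<2$, any nonzero $\varphi_1$ supported in $(0,1/2)$ will do.

Let $h=n^{-2/(4r+d+2)}$ and, with a small fixed $\iota$,

$$m=u+\iota h^r\varphi(w/h)\varphi_1(u/h)\sum_j\theta_j\chi_j(v).$$

Compare $\theta_j\equiv0$ with independent random signs. By (A.7) with $k=2$, the divergence is at most $Cn^2h^{4r+d+2}=C$.

Homogeneity of $\psi$ gives

$$G_m(0)=h^q\sum_j\int F\big(\iota h^{r-1}\theta_j\chi_j(v);0,p(h\,\cdot,v)\big)\,dv.$$

Under random signs the linear term in $F$ has mean zero. By (A.8), $|EG_m(0)|\asymp h^{q+2r-2}=n^{-\rho_3}$. The summands are independent, so the standard deviation is $O(h^{q+r-1+(d-2)/2})$. This is of smaller order, because (8) gives $d-2>4(r-1)$. The result follows from (A.6).

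***Case $\rho=\rho_4<\rho_2$.*** Let $h=n^{-(1+\eta)/(2r+d)}$. Fix an even integer $k$ so large that $M_hn^{-\eta k/2}\to0$ and $k(r-1)\ge r(r+1)$.

Let $\Pi_0$ put mass $2^{1-k}\binom ki$ at $R(i-k/2)$ for even $i\in\{0,\dots,k\}$, and let $\Pi_1$ do the same for odd $i$. Both laws are symmetric, and their moments of orders less than $k$ agree. To choose $R$, define

$$W(s)=\int\varphi(u+s)\,d\psi(u),\qquad\bar W(\theta)=\int_{\{\chi>0\}}W(-\theta\chi(v))\,dv.$$

Because $q<2$, the function $W$ is continuous, positive at zero, and tends to zero at infinity. By dominated convergence the same is true of $\bar W$. Exactly one of the two priors has an atom at zero. We can therefore fix $R$ so large that $\int\bar W\,d(\Pi_1-\Pi_0)\ne0$.

With a sufficiently small fixed $\iota$, put $b=\iota h^r$, $y(v)=\sum_j\theta_j\chi_j(v)$, and

$$m=u+\iota b^r\varphi(u/b)+b\,\varphi(w/h)\varphi(u/h)\,y(v).$$

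By (A.7), the total variation distance between the two mixtures tends to zero.

We have $\varphi(u/h)=1$ on the support of $\varphi(u/b)$. Taking $\varphi_1=\varphi$ in $F$, we obtain for $|t|\le b$

$$G_m(t)=G_{m_0}(t)+\int(U+V)\,dv,$$

where

$$U=h^qF\big(by(v)/h;\,t/h,\,p(h\,\cdot,v)\big)$$

and, uniformly in $t$, $v$, and the $\theta_j$,

$$V=b^qF\big(\iota b^{r-1};\,t/b-y(v),\,p(b\,\cdot,v)\big)=\iota b^{r+\alpha}\{p(0,v)W(t/b-y(v))+o(1)\}.$$

Let $E_0$ and $E_1$ denote the prior expectations. Since $\Pi_0$ is centered, $E_0U=O(h^q(b/h)^2)=o(b)$. Also $V=o(b)$. The continuous function $E_0G_m(t)$ therefore has a zero $t_n=o(b)$.

By Taylor's formula and moment matching,

$$(E_1-E_0)U=O(h^q(b/h)^k)=o(b^{r+\alpha}).$$

Consequently,

$$E_1G_m(t_n)=\iota b^{r+\alpha}\Big\{h^{d-2}\sum_jp(0,v_j)\int\bar W\,d(\Pi_1-\Pi_0)+o(1)\Big\},$$

which has exact order $b^{r+\alpha}$.

Under either prior, the cubes make independent contributions of size $O(h^{d-2+r+\alpha})$. The standard deviation of $G_m(t_n)$ is thus $O(h^{r+\alpha+(d-2)/2})$. This is $o(b^{r+\alpha})$, because (8) gives

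$$(d-2)/2\ge r^2-1>(r-1)(r+\alpha).$$

By (A.6), $|\tau(m)-t_n|$ is $o_p(b^{r+\alpha})$ under the first prior. Under the second it is at least $cb^{r+\alpha}$ with probability tending to one. Finally, $b^{r+\alpha}\asymp n^{-(1+\eta)\rho}$, which is of larger order than $n^{-\rho-\eta}$. ∎

**Proof of Theorem 3(a).** Let $\omega_1,\dots,\omega_d$ be the uniform densities on the edges of $\mathcal X_0$, and let $h=n^{-1/(2r+1)}$. For $x\in\{0\}\times A$, define the marginal integration weight

$$g_x(y)=\sum_{j=1}^dK_h(y_j-x_j)\prod_{l\ne j}\omega_l(y_l)-(d-1)\prod_{l=1}^d\omega_l(y_l).$$

Then $\|g_x\|_1\le C$ and $\|g_x\|_2^2\le C/h$. If $m$ is additive, $\int g_xm=m(x)+O(h^r)$.

Let $\tilde m(x)$ be $\int g_x\hat m+\xi(g_x)$ truncated to $[-C_0,C_0]$, where $\xi$ is the version of (3) that uses the main sample. By Lemma 2(b) and Assumption B, on $\mathcal P_0$ we have the conditional bound

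$$\sup_xE\{\tilde m(x)-m(x)\}^2\le Ch^{2r}.$$

Fix $t$ with $|t-\tau|\le c_1$ and put $u=m(0,z)-t$. The quantity $E|\psi(\tilde m(0,z)-t)-\psi(u)|$ is at most $C\min\{1,h^{2r}/u^2\}$ if $q=1$, and at most $Ch^r|u|^{\alpha-1}$ if $q>1$. Integrating with Lemma 1(a) gives $E|G_{\tilde m}(t)-G(t)|\le Ch^r$.

Apply Markov's inequality at $t=\tau\pm Rh^r$ and use Lemma 1(b). With probability at least $1-C/R-o(1)$, the function $G_{\tilde m}$ changes sign between these two points. Hence $\tau(\tilde m)-\tau=O_p(h^r)$ uniformly over $\mathcal P_0$.

Now compute $\hat\tau$ as in Theorem 1(a), and take as the estimator the point of $[\hat\tau-R_n\delta_n,\hat\tau+R_n\delta_n]$ nearest to $\tau(\tilde m)$. Uniformly over $\mathcal P$, this interval contains $\tau$ with probability tending to one. On that event the error is at most $\min\{|\tau(\tilde m)-\tau|,\,2R_n\delta_n\}$, which proves both claims. ∎
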